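# Exact Recovery for System Identification in Polynomial Time When Most Data Are Corrupted by Biased Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an $n$-dimensional linear system from one trajectory in which each transition is attacked with probability $p$. Existing exact recovery guarantees require either $p<1/2$ or attacks without directional bias. We show that both restrictions can be dropped together. For every $p<1$, a recursive estimator recovers the system exactly whenever the attacks have a bounded conditional density, however they depend on the states, the inputs and the true system. Its sample complexity and running time are polynomial in both $n$ and $1/(1-p)$. The size of the attacks, the scale of their randomness and the stability margin enter only logarithmically. If $n+1\ge 4/(1-p)$, then $\tilde O(n/(p(1-p)))$ samples suffice. This is optimal up to a logarithmic factor, even for an estimator that is told the attack times. For completely arbitrary attacks, unique recovery is impossible when $p\ge1/2$. In that case the same recursion predicts the unattacked next state up to a subspace of dimension less than $1/(1-p)$. Under suitable excitation, it also returns a short list containing the system matrices up to an error of numerical rank less than $1/(1-p)$.

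## I. Introduction

Models of control systems are often learned from a single trajectory. Least squares is well understood for this task under zero-mean noise [2], but an attacker can bias it at will. When some transitions are free of disturbances, one can instead hope to recover the model exactly in finite time [3].

Yalcin, Zhang, Lavaei and Arcak [1] showed that this can happen even when most transitions are corrupted. They proved that the true matrices minimize a sum of residual norms after roughly $n^2/(1-p)^2$ steps. Their attack directions are uniformly distributed given the past, and they argue that a bias is unavoidable without such symmetry. The analysis was extended to nonlinear features in [4]. Kim and Lavaei [5] obtained the horizon $\tilde O(n/(p(1-p)^2))$ for attacks with balanced signs. For biased attacks they obtained $\tilde O(n/(p(1-2p)^2))$, provided that $p<1/2$. The threshold $1/2$ persists in recent work on noisy and partially observed systems [6], [7], and in regression with corrupted responses [8], [9].

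Work on a biased majority of outliers has concerned independent samples. Algorithms for list-decodable regression take time $n^{\mathrm{poly}(1/(1-p))}$ and need certifiably anti-concentrated covariates [10], [11]. A statistical query lower bound indicates that such an exponent is necessary for scalar responses [12]. Bakshi and Kothari [13] obtain fully polynomial time for subspace recovery with certifiably hypercontractive inliers, but return a list with Frobenius error $O(1/(1-p))$.

Our problem is also one of subspace recovery, since the clean transitions of an autonomous system lie in an $n$-dimensional subspace of $\mathbb R^{2n}$. For these dimensions, the general-position algorithm of Hardt and Moitra [14] again needs $p<1/2$. The closest result to ours is that of Bhaskara, Chen, Perreault and Vijayaraghavan [15]. They allow any fixed $p<1$ for independently perturbed points, using $n^{O(\log(1/(1-p)))}$ time and samples. These methods allow arbitrary outlier locations, but their guarantees do not cover regressors steered by an attacker.

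**Contributions:** We keep the random attack times of [1] and remove the symmetry of the attacks.

**i)** For arbitrary attacks, we give a recursion that confines the unattacked next state to a thin neighborhood of an affine subspace of dimension less than $1/(1-p)$. The number of exceptional times is polynomial, over an infinite horizon. No stability or excitation is needed (Theorem 1 and Corollary 1). With excitation, the system matrices are list-decoded up to a low-rank error (Theorem 2).

**ii)** If the attacks have a bounded density, we find the attack times and recover the system exactly, for every $p<1$. The exponents of the running time and sample complexity do not depend on $p$ (Theorems 3 and 4, Corollary 2). For example, the attacker may follow any strategy, as long as its attack vector is perturbed by Gaussian noise, even of exponentially small variance.

**iii)** When $n+1\ge4/(1-p)$, our sample complexity matches a lower bound up to a logarithmic factor (Proposition 1). In this regime it improves the dependence $(1-p)^{-2}$, previously known for symmetric attacks, to $(1-p)^{-1}$.

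Several ingredients have precedents. Ellipsoidal estimates are classical in set-membership identification [16]. Updating only where the ellipsoid is wide appears in [17], and cutting planes are used for contaminated online regression in [8]. Predicting a subspace in place of a list is an idea from algebraic list decoding [18]. The tensor lift in Section V follows [15]. The output dimension plays a role similar to the batch size in [19]. The new ingredient is the update (3), which makes progress at every update time, whether or not the sample is clean.

Sections II and III give the notation and the problem. Section IV treats arbitrary attacks, and Section V proves exact recovery. Section VI discusses limitations. The proofs are in the Appendix.

## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\mathrm{vol}$ for Lebesgue measure. The constant $C$ and the constants in $O(\cdot)$ are universal. The notation $\tilde O(\cdot)$ hides logarithmic factors. Throughout, $\delta\in(0,1)$. Running times count real arithmetic operations, square roots and symmetric eigendecompositions.

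We use Ville's inequality: a nonnegative supermartingale satisfies $\mathbb P(\sup_tY_t\ge y)\le\mathbb E[Y_0]/y$. We also use two standard lemmas.

**Lemma 1.** Let $I_1,\dots,I_j$ be adapted $\{0,1\}$-valued variables with conditional means $\mu_i$ given the past. Each of the following holds with probability at least $1-\delta$:
$$\sum_iI_i\le2\sum_i\mu_i+\log\frac1\delta,\qquad \sum_iI_i\ge\frac12\sum_i\mu_i-\log\frac1\delta .$$

Indeed, $\exp\sum_i(I_i-2\mu_i)$ and $\exp\sum_i(\mu_i/2-I_i)$ are supermartingales.

**Lemma 2.** Let $f$ be a real polynomial of degree at most $k$ in $j$ variables.

1. (Remez-type inequality [20].) If $\mathcal B\subset\mathbb R^j$ is a convex body and $E\subset\mathcal B$ has positive volume, then $\sup_{\mathcal B}|f|\le(4j\,\mathrm{vol}\,\mathcal B/\mathrm{vol}\,E)^k\sup_E|f|$.
2. (Bernstein's inequality.) If $j=1$, then $|f'(0)|\le k\sup_{[-1,1]}|f|$.

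## III. Problem Formulation

Consider the system
$$x_{t+1}=\bar Ax_t+\bar Bu_t+\bar d_t=\bar\Theta z_t+\bar d_t,\qquad t=0,1,\dots,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,u_t)$ and $\bar\Theta=[\bar A\ \ \bar B]$. Let $n_z=n+m$. The autonomous case is $m=0$. The learner observes $z_0,\dots,z_{T-1}$ and $x_T$.

Let $(\mathcal F_t)$ be a filtration to which $(z_t)$ is adapted. Given a noise level $\sigma\ge0$, the set of attack times is $\mathcal K=\{t:\|\bar d_t\|>\sigma\}$. Exact recovery concerns $\sigma=0$. Fix $p\in(0,1)$ and write $\alpha=1-p$.

**Assumption 1 (attack times).** There are unobserved $\mathcal F_{t+1}$-measurable variables $b_t\in\{0,1\}$ such that $\mathbb P(b_t=1\mid\mathcal F_t)=\alpha$, and $t\notin\mathcal K$ whenever $b_t=1$.

When $b_t=0$, the attacker may choose any vector, including zero. It may know $\bar\Theta$, the current state and input, and the learner's algorithm.

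The learner knows $p$ and a positive number $R\ge2\|\bar\Theta\|$. It also chooses a radius $M>0$, and we write
$$\delta_M=\mathbb P\Big(\max_{t<T}\|z_t\|>M\Big).$$
Our bounds depend on $R$ and $M$ only logarithmically.

Stability matters only through $M$. Suppose that $x_0=0$, that $\sum_{i<T}\|\bar A^i\|\le\Gamma$, and that $\mathbb E\|u_t\|$ and $\mathbb E\|\bar d_t\|$ are at most $\mu$. Markov's inequality then gives $\delta_M\le\delta$ for $M=T\mu(1+\Gamma+\Gamma\|\bar B\|)/\delta$. Thus marginally stable systems and heavy-tailed attacks are allowed.

Assumption 1 alone does not determine the system.

**Example 1.** Let $k=\lfloor1/\alpha\rfloor$ satisfy $2\le k\le n$. Take $m=1$ and $u_t=1$, and draw each $x_{t+1}$ independently and uniformly from the basis vectors $e_1,\dots,e_k$. This trajectory satisfies Assumption 1 for each of the $k$ systems $(\bar A,\bar B)=(0,e_i)$. Their unattacked next states span an affine subspace of dimension $k-1$.

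Section IV shows that the ambiguity can always be reduced to this dimension. Section V removes it when the attacks contain some randomness.

## IV. Systems under Arbitrary Attacks

We state the recursion for a general data stream, since it will be applied to several transformations of the trajectory. Let $\xi_t\in\mathbb R^{N'}$ be $\mathcal F_t$-measurable and let $\zeta_t\in\mathbb R^N$ be $\mathcal F_{t+1}$-measurable. Suppose that a fixed unknown matrix $\bar W$ satisfies
$$\|\bar W\|\le1,\qquad\|\xi_t\|\le1,\qquad\|\zeta_t-\bar W\xi_t\|\le\sigma'\ \text{ whenever }b_t=1.\tag{1}$$
Identify a matrix $W$ with the vector $w\in\mathbb R^D$ of its entries, where $D=NN'$. Define $G(\xi)$ by $G(\xi)w=W\xi$, and put $G_t=G(\xi_t)$. Then $\|G_t\|\le1$.

The recursion maintains a quadratic function
$$V_t(w)=c_t+(w-w_t)^\top P_t^{-1}(w-w_t),\qquad c_t>0,\quad P_t\succ0.\tag{2}$$
Its parameters are a width $\varepsilon>0$ and an integer $k$ with $\lambda:=\alpha(k+1)>1$. Set
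$$\eta=\frac{\lambda-1}{\lambda p},\qquad g=\lambda-1-\log\lambda>0 .$$

**Algorithm 1.** Start with $c_0=1$, $w_0=0$ and $P_0=NI$. At time $t$:

1. Let the columns of $U_t$ be orthonormal eigenvectors of $G_tP_tG_t^\top$ for all eigenvalues larger than $\varepsilon^2$. Predict the affine subspace $\mathcal S_t=G_tw_t+\mathrm{range}(U_t)$.
2. If $\dim\mathcal S_t<k$, set $V_{t+1}=V_t$.
3. Otherwise, call $t$ an *update time*. Put $H_t=U_t^\top G_t$, $\Sigma_t=H_tP_tH_t^\top$ and
$$a_t(w)=\big(\sqrt{c_t},\ \Sigma_t^{-1/2}H_t(w-w_t)\big).$$
After observing $\zeta_t$, let $\hat a_t$ be the unit vector in the direction of $\big(\sqrt{c_t},\ \Sigma_t^{-1/2}U_t^\top(\zeta_t-G_tw_t)\big)$. Set
$$V_{t+1}(w)=V_t(w)+\eta\Big(\alpha\|a_t(w)\|^2-\langle\hat a_t,a_t(w)\rangle^2\Big).\tag{3}$$

Both $\mathcal S_t$ and the decision to update are $\mathcal F_t$-measurable.

The update slightly tightens the quadratic form in at least $k$ directions and relaxes it in the single direction suggested by the sample. At the true parameter, the relaxation at clean times pays for the tightening on average. Meanwhile, the determinant of the form grows at every update because $\alpha(k+1)>1$. The next lemma makes this precise. Write $V_t(w)=(1,w)^\top J_t(1,w)$ with $J_t$ symmetric.

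**Lemma 3.** Under Assumption 1 and (1), every $V_t$ has the form (2), and $\det J_t=c_t/\det P_t$. At each update time:

1. $\log\det J_{t+1}\ge\log\det J_t+g$;
2. $P_{t+1}^{-1}\preceq P_t^{-1}+I/(p\varepsilon^2)$;
3. $\mathbb E[V_{t+1}(\bar w)\mid\mathcal F_t]\le V_t(\bar w)+\sigma'^2/(p\varepsilon^2)$.

Thus the determinant grows exponentially in the number of updates, while the last two statements allow it only polynomial growth. The updates must therefore stop.

**Theorem 1.** Suppose that Assumption 1 and (1) hold. Let
$$\kappa=\left\lceil\frac2g\left[D\log\Big(1+\frac{2ND}{gp\varepsilon^2}\Big)+\log\frac3\delta\right]\right\rceil,\tag{4}$$
and suppose that $\sigma'\le\varepsilon\sqrt{p/(\kappa+1)}$. With probability at least $1-\delta$, Algorithm 1 makes at most $\kappa$ updates in total, and for all $t\ge0$,
$$V_t(\bar w)\le3/\delta,\qquad\mathrm{dist}(\bar W\xi_t,\mathcal S_t)\le\varepsilon\sqrt{3/\delta}.$$

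For a first application, take $\bar W=\bar\Theta/R$, $\xi_t=z_t/\|z_t\|$ and $\zeta_t=x_{t+1}/(R\|z_t\|)$, with both vectors set to zero if $z_t=0$. The choice $k=\lceil1/\alpha\rceil$ gives $\lambda\ge1+\alpha$ and hence $g\ge\alpha^2/4$.

**Corollary 1.** Let $\sigma=0$ and $\varepsilon\in(0,1)$, and suppose only that Assumption 1 holds. With probability at least $1-\delta$, the vector $\bar Ax_t+\bar Bu_t$ is, for every $t$, within $\varepsilon R\|z_t\|\sqrt{3/\delta}$ of the affine subspace $R\|z_t\|\mathcal S_t$. This subspace has dimension less than $1/\alpha$ at all but
$$O\Big(\frac{nn_z}{\alpha^2}\log\frac{n_z}{\alpha p\varepsilon\delta}\Big)$$
times.

The choice $k=\lfloor1/\alpha\rfloor$ is also admissible and attains the dimension in Example 1. For $p<1/2$, it gives point predictions, with $g\ge(1-2p)^2/4$.

With excitation, the prediction guarantee becomes a statement about the matrices. Run Algorithm 1 on $\xi_t=z_t/M$ and $\zeta_t=x_{t+1}/(RM)$, with both set to zero if $\|z_t\|>M$. Define
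$$\hat\Theta_t=R\cdot\arg\min\{V_t(w):W\xi_t=\zeta_t\},$$
and put $\hat\Theta_t=0$ if $\xi_t=0$.

**Theorem 2.** Let $\sigma=0$, $\varepsilon_0>0$ and $k=\lceil1/\alpha\rceil\le n$, and suppose that Assumption 1 holds. Suppose that there are $h\ge1$, $q>0$ and $\ell_0\in(0,M]$ such that
$$\mathbb P(z_{t+h}\notin E\mid\mathcal F_t)\ge q\tag{5}$$
for all $t$ and all $\mathcal F_t$-measurable sets $E$ of volume at most $\ell_0^{n_z}$. Set
$$\theta=\frac12\left[\frac{(\ell_0/(2M))^{n_z}}{4n_z}\right]^k,\qquad\varepsilon=\frac{\theta\varepsilon_0}{k2^kR\sqrt{3/\delta}}.$$
Divide the horizon into $n_b=\lfloor T/(h+1)\rfloor$ blocks of $h+1$ consecutive times. Draw $\lceil4\log(1/\delta)/(q\alpha)\rceil$ blocks independently and uniformly, and list the matrices $\hat\Theta_t$ at their last times.

If $n_b\ge4(\kappa+\log(1/\delta))/(q\alpha)$, then with probability at least $1-3\delta-\delta_M$, some listed matrix satisfies
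$$\|\hat\Theta_t-\bar\Theta-Z\|\le\varepsilon_0\quad\text{for some }Z\text{ with }\mathrm{rank}(Z)<1/\alpha.$$

Here $\kappa$ is polynomial in $n_z$, $1/\alpha$ and the logarithms of the other parameters in its definition. Condition (5) holds for a controllable system driven by fresh independent Gaussian inputs. If the controllability index is $n_c$, then $n_c$ consecutive clean transitions give the regressor a bounded Gaussian density. One can therefore take $h=n_c+1$ and $q=\alpha^{n_c}/2$, with $\ell_0$ determined by that density.

## V. Systems under Diffuse Attacks

An attacker who wants to pass for a clean transition must land very close to $\mathcal S_t$. The following assumption says that it cannot aim so precisely.

**Assumption 2 (diffuse attacks).** There are $r\in\{1,\dots,n\}$, $\ell\in(0,RM]$ and $\nu\ge0$ with the following property. For each $t$, there is an $\mathcal F_t$-measurable matrix $Q_t\in\mathbb R^{n\times r}$ with orthonormal columns such that
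$$\mathbb P(t\in\mathcal K,\ Q_t^\top\bar d_t\in E\mid\mathcal F_t)\le\nu$$
for every $\mathcal F_t$-measurable set $E\subset\mathbb R^r$ of volume at most $\ell^r$.

The learner knows $r$ and $\ell$, but not $Q_t$. The assumption places no restriction on the mean, the signs or the tails of the attack.

If the attack has conditional density at most $s^{-n}$, with $s\le RM$, then the assumption holds for any $\nu\in(0,1]$ with $r=n$ and $\ell=s\nu$. This includes an arbitrary attack perturbed by $\mathcal N(0,s^2I)$. For $n\ge3$, the uniformly directed attacks of [1] satisfy it with $r=n-2$ and $\ell=s\nu/\sqrt n$ when their lengths are at least $s$. This is because $n-2$ coordinates of a uniform point on the sphere are uniform in a ball.

If $r$ is large compared with $1/\alpha$, a diffuse attack misses the subspace predicted in Section IV. Otherwise, we first increase the dimension. Write $N_j=\binom{j+L}{L}$, where $L$ is the smallest positive integer such that
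$$N_r\ge4/\alpha .$$
For $y\in\mathbb R^j$, define $\phi(y)=2^{-L/2}(1,y)^{\otimes L}$. This is a symmetric tensor, and we identify the space of such tensors isometrically with $\mathbb R^{N_j}$. Since $\phi(\Theta z)$ is a linear function of $\phi(z)$, clean transitions remain linear after lifting.

**Algorithm 2.** Set
$$k=\lfloor N_r/2\rfloor,\qquad\tau=\Big(\frac{\ell}{8RM}\Big)^{4L},\qquad\varepsilon=\frac{\tau}{2\sqrt{3/\delta}}.$$

1. Run Algorithm 1 on $\xi_t=\phi(z_t/M)$ and $\zeta_t=\phi(x_{t+1}/(RM))$, with both set to zero if $\|z_t\|>M$.
2. *Accept* $t$ if it is not an update time, $\|z_t\|\le M$, $\|x_{t+1}\|\le RM$ and $\mathrm{dist}(\zeta_t,\mathcal S_t)\le\tau$.
3. Return the least-squares solution of $x_{t+1}=\Theta z_t$ over the accepted times.

Each time step costs $O(D^3)$ operations and one eigendecomposition, where $D=N_nN_{n_z}$.

The analysis needs the fact that only a set of small volume can be lifted close to a subspace of half the dimension. The next lemma is a counterpart, for general sets and all degrees, of the Gaussian anti-concentration bound in [15]. Let $\psi(v)=(v^\beta)_{|\beta|\le L}\in\mathbb R^{N_r}$ be the vector of monomials of $v\in\mathbb R^r$.

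**Lemma 4.** Let $\gamma\in(0,1]$, and let $E\subset[-1,1]^r$ have volume at least $(2\gamma)^r$. Suppose that every point of $\psi(E)$ is within distance $\tau'$ of one linear subspace of dimension at most $N_r/2$. Then $\tau'\ge\frac12(\gamma/2)^{4L}$.

In the remaining statements, let
$$\Lambda=\log\frac{2n_zRM}{p\delta\ell}.$$

**Theorem 3 (detection of the attacks).** Suppose that Assumptions 1 and 2 hold. For Algorithm 2, the number in (4) satisfies
$$\kappa=O\Big(\frac{LN_nN_{n_z}\Lambda}{\alpha N_r}\Big).$$
Suppose that $\sigma\le(RM\varepsilon/L)\sqrt{p/(\kappa+1)}$. With probability at least $1-\delta-T\nu-\delta_M$, there are at most $\kappa$ update times, and every other time $t<T$ is accepted if and only if $t\notin\mathcal K$.

Exact recovery now only requires the accepted regressors to span $\mathbb R^{n_z}$.

**Assumption 3 (excitation).** There are $h\ge1$ and $q>0$ such that $\mathbb P(z_{t+h}\notin\mathcal V\mid\mathcal F_t)\ge q$ for all $t$ and all $\mathcal F_t$-measurable proper subspaces $\mathcal V\subset\mathbb R^{n_z}$.

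**Theorem 4 (exact recovery).** Let $\sigma=0$, and suppose that Assumptions 1–3 hold. If
$$T\ge C\,\frac{h}{q(1-p)}\cdot\frac{LN_nN_{n_z}}{N_r}\,\Lambda,$$
then Algorithm 2 returns exactly $(\bar A,\bar B)$ with probability at least $1-3\delta-T\nu-\delta_M$.

For fixed $p$, the factor $LN_nN_{n_z}/N_r$ is polynomial in the dimensions even if the attack is diffuse in only one direction. If the attack has a density, the exponent no longer depends on $p$, and the attacks themselves excite the state.

**Corollary 2.** Let $\sigma=0$ and $m\le n$, and suppose that Assumption 1 holds. Suppose that, given $\mathcal F_t$ and $b_t=0$, the attack $\bar d_t$ has a density bounded by $s^{-n}$, where $s\le RM$. If $m>0$, suppose that $u_{t+1}$ has a density given $(\mathcal F_t,b_t,x_{t+1})$. Run Algorithm 2 with $r=n$ and $\ell=s\delta/T$, so that $\Lambda=\log(2n_zRMT/(p\delta^2s))$.

The algorithm returns exactly $(\bar A,\bar B)$ with probability at least $1-4\delta-\delta_M$ in each of the following cases:

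1. $n+1\ge4/(1-p)$ and $T\ge C\dfrac{n\Lambda}{p(1-p)}$;
2. $m=0$ and $T\ge C\dfrac{(n+(1-p)^{-1})\Lambda}{p(1-p)^2}$;
3. $T\ge C\dfrac{n^2\Lambda}{p(1-p)^4}$.

The cost of each time step is bounded by a fixed polynomial in $n$ and $1/(1-p)$.

The first bound is optimal up to the factor $\Lambda$.

**Proposition 1.** Let $n\ge2$, $m=0$ and $x_0=0$. Let attacks occur independently with probability $p$, with independent $\mathcal N(0,I)$ values. For every estimator, even one that is given $\mathcal K$, there is a matrix $\bar A$ with $\|\bar A\|\le1/2$ that it recovers exactly with probability at most $p(1-p)T/(n-1)$.

## VI. Discussion and Conclusion

Exact recovery from a minority of clean data does not require symmetric attacks. A small amount of randomness in the attacks is enough, and it permits recovery in fully polynomial time. In high dimension, the unknown attack times and the bias of the attacks together cost only a logarithmic factor in the worst-case sample complexity.

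The proofs of Theorems 1–4 do not use how $z_t$ is generated. They therefore also apply when $z_t$ is a vector of known nonlinear features. They remain valid for unstable systems if the randomness of the attacks scales with the state. In that case, one normalizes the data in Algorithm 2 by $1+\|z_t\|$, sets $M=1$ in its parameters, and requires Assumption 2 with $\ell(1+\|z_t\|)$ in place of $\ell$. The term $\delta_M$ then disappears.

The results have limitations. Attack opportunities must be random, as in [1]. The horizon depends on $\log(1/\ell)$, so Theorem 4 does not uniformly cover the arbitrarily short attack vectors allowed there. The noise tolerated in Theorem 3 is small, and we have not analyzed rounding errors or tested the recursion numerically. It remains open whether the rate $n/(p(1-p))$ can be attained efficiently when $1-p\ll1/n$.

## Appendix

### A. Proofs for Section IV

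#### 1) Proof of Lemma 3

Suppose that $V_t$ has the form (2). Define the invertible linear map
$$\Phi(\omega,w)=\big(\sqrt{c_t}\,\omega,\ P_t^{-1/2}(w-\omega w_t)\big)$$
on $\mathbb R\times\mathbb R^D$. Then $J_t=\Phi^\top\Phi$, so $\det J_t=c_t/\det P_t$.

Let $t$ be an update time and let $j=\dim\mathcal S_t\ge k$. The matrix $O=\mathrm{diag}(1,\Sigma_t^{-1/2}H_tP_t^{1/2})$ has $j+1$ orthonormal rows, and $a_t(w)=O\Phi(1,w)$. Hence
$$J_{t+1}=\Phi^\top\big[I+\eta\,O^\top(\alpha I-\hat a_t\hat a_t^\top)O\big]\Phi .$$
The matrix in brackets has the eigenvalue $1+\eta\alpha$ with multiplicity $j$ and the eigenvalue $1-\eta p=1/\lambda$ with multiplicity one. Its other eigenvalues equal $1$. Thus $J_{t+1}\succ0$, and completing the square shows that $V_{t+1}$ has the form (2).

Since $p(k+1)=k+1-\lambda$, we have $1+\eta\alpha=k/(k+1-\lambda)$. Therefore,
$$\log\frac{\det J_{t+1}}{\det J_t}\ge-k\log\Big(1-\frac{\lambda-1}k\Big)-\log\lambda\ge g .$$
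This proves the first statement.

Comparing the quadratic terms in (3) gives
$$P_{t+1}^{-1}\preceq P_t^{-1}+\eta\alpha H_t^\top\Sigma_t^{-1}H_t .$$
The second statement follows from $\eta\alpha\le1/p$, $\|H_t\|\le1$ and $\Sigma_t\succeq\varepsilon^2I$.

For the third statement, write $a=a_t(\bar w)$, which is $\mathcal F_t$-measurable. If $b_t=1$, then $a$ differs from the vector whose direction defines $\hat a_t$ by
$$\big(0,\ \Sigma_t^{-1/2}U_t^\top(\bar W\xi_t-\zeta_t)\big).$$
This difference has norm at most $\sigma'/\varepsilon$. The quantity $\|a\|^2-\langle\hat a_t,a\rangle^2$ is the squared distance from $a$ to the line through $\hat a_t$, so it is at most $\sigma'^2/\varepsilon^2$. If $b_t=0$, we discard the negative term in (3). In both cases,
$$V_{t+1}(\bar w)-V_t(\bar w)\le\eta(\alpha-b_t)\|a\|^2+\eta b_t\sigma'^2/\varepsilon^2 .$$
All terms are bounded for fixed $t$, because $\|a\|^2\le V_t(\bar w)\le(1+\eta\alpha)^tV_0(\bar w)$. Taking conditional expectations completes the proof. ∎

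#### 2) Proof of Theorem 1

Let $\kappa_t$ be the number of updates before time $t$. Let $t^\star$ be the first time at which $\kappa_t=\kappa+1$, with $t^\star=\infty$ if there is none. By Lemma 3 and the bound on $\sigma'$, the process
$$Y_t=V_{t\wedge t^\star}(\bar w)+1-\frac{\kappa_{t\wedge t^\star}}{\kappa+1}$$
is a nonnegative supermartingale. Since $\|\bar w\|^2\le N$, we have $Y_0\le3$. By Ville's inequality, with probability at least $1-\delta$,
$$c_t\le V_t(\bar w)\le3/\delta\qquad\text{for all finite }t\le t^\star .$$

On this event, the first two statements of Lemma 3 give, for such $t$,
$$g\kappa_t\le\log\frac{\det J_t}{\det J_0}\le\log\frac3\delta+D\log\Big(1+\frac{N\kappa_t}{p\varepsilon^2}\Big).$$
Moreover,
$$1+\frac{N\kappa_t}{p\varepsilon^2}\le\Big(1+\frac{2ND}{gp\varepsilon^2}\Big)\Big(1+\frac{g\kappa_t}{2D}\Big),\qquad D\log\Big(1+\frac{g\kappa_t}{2D}\Big)\le\frac{g\kappa_t}2 .$$
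It follows that $\kappa_t\le\kappa$. Hence $t^\star=\infty$.

Finally, the definition of $U_t$ gives $\|(I-U_tU_t^\top)G_tP_t^{1/2}\|\le\varepsilon$. Consequently,
$$\mathrm{dist}(\bar W\xi_t,\mathcal S_t)=\|(I-U_tU_t^\top)G_t(\bar w-w_t)\|\le\varepsilon\sqrt{V_t(\bar w)}\le\varepsilon\sqrt{3/\delta}.\qquad∎$$

#### 3) Proof of Theorem 2

*Step 1: an exceptional set.* Consider a block $\{t,\dots,t+h\}$. Let $F(\xi)=G(\xi)P_t^{1/2}$, which is linear in $\xi$. Let $\pi_j(\xi)=\|\wedge^jF(\xi)\|$ be the product of its $j$ largest singular values, with $\pi_0=1$. Let $\pi^\star$ be the maximum of $\pi_k$ on the unit ball $\mathcal B$. It is positive because $k\le n$ and $P_t\succ0$. Define the $\mathcal F_t$-measurable set
$$E=\{\xi\in\mathcal B:\pi_k(\xi)\le\theta\pi^\star\}.$$

Pairing $\wedge^kF(\xi)$ with its top singular vectors at a maximizer gives a real polynomial of degree at most $k$. Its absolute value is at most $\pi_k$ and attains $\pi^\star$. If $\mathrm{vol}\,E>(\ell_0/M)^{n_z}$, then Lemma 2 and $\mathrm{vol}\,\mathcal B\le2^{n_z}$ would give $\pi^\star\le\pi^\star/2$. Hence $ME$ has volume at most $\ell_0^{n_z}$.

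*Step 2: many blocks are good.* Call the block good if $b_{t+h}=1$, $z_{t+h}\notin ME$, and it contains no update time. By (5), the first two conditions hold together with conditional probability at least $q\alpha$. By Lemma 1 and Theorem 1, with probability at least $1-2\delta$, the number of good blocks is at least
$$q\alpha n_b/2-\log(1/\delta)-\kappa\ge q\alpha n_b/4 .$$
The random selection then includes a good block except with probability $\delta$. We work on these events and on $\{\max_{t<T}\|z_t\|\le M\}$.

*Step 3: a good block gives a low-rank error.* In a good block, $V_{t+h}=V_t$. The point $\xi=\xi_{t+h}$ lies in $\mathcal B\setminus E$, and the $k$th singular value of $F(\xi)$ is at most $\varepsilon$. Thus
$$\theta\pi^\star<\pi_k(\xi)\le\varepsilon\,\pi_{k-1}(\xi).\tag{6}$$

Let $\hat W=\hat\Theta_{t+h}/R$ and $v=P_t^{-1/2}(\bar w-\hat w)$. Both $\bar W$ and $\hat W$ map $\xi$ to $\zeta_{t+h}$, so $F(\xi)v=0$. Also, $\hat w$ is the projection of $w_t$, in the metric $P_t^{-1}$, onto an affine set containing $\bar w$. Hence $\|v\|^2\le V_t(\bar w)\le3/\delta$.

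Let $v_1,\dots,v_{k-1}$ be top right singular vectors of $F(\xi)$, and let $\mathcal U$ be the span of the vectors $F(\xi)v_i$. For a unit vector $\xi'$, define
$$f(\omega)=\big(\wedge^kF(\xi+\omega\xi')\big)(v_1\wedge\dots\wedge v_{k-1}\wedge v).$$
This is a vector polynomial of degree at most $k$, with norm at most $2^k\pi^\star\sqrt{3/\delta}$ on $[-1,1]$. Since $F(\xi)v=0$,
$$f'(0)=F(\xi)v_1\wedge\dots\wedge F(\xi)v_{k-1}\wedge F(\xi')v .$$
Therefore $\|f'(0)\|=\pi_{k-1}(\xi)\,\mathrm{dist}(F(\xi')v,\mathcal U)$.

Apply Bernstein's inequality to the pairing of $f$ with an arbitrary unit vector, and use (6). Since $F(\xi')v=(\bar W-\hat W)\xi'$, we obtain
$$\mathrm{dist}\big((\bar W-\hat W)\xi',\mathcal U\big)\le\frac{k2^k\varepsilon\sqrt{3/\delta}}\theta=\frac{\varepsilon_0}R .$$
This holds for every unit $\xi'$. Take $Z$ to be $\hat\Theta_{t+h}-\bar\Theta$ with its columns projected onto $\mathcal U$. Its rank is at most $k-1<1/\alpha$. ∎

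### B. Proofs for Section V

#### 1) Proof of Lemma 4

We may assume that $\tau'\le1$. Let $X$ be uniform on $E$, and let $\Psi=\mathbb E[\psi(X)\psi(X)^\top]$. We bound $\det\Psi$ from both sides.

*Upper bound.* The quadratic form of $\Psi$ is at most $\tau'^2$ on unit vectors orthogonal to the given subspace. Thus at least $N_r/2$ eigenvalues are at most $\tau'^2$. Since $\mathrm{tr}\,\Psi\le N_r$ and $x\le e^{x/e}$, the product of the remaining eigenvalues is at most $2^{N_r}$. Hence
$$\det\Psi\le(2\tau')^{N_r}.\tag{7}$$

*Lower bound.* Order the monomials lexicographically, with the last variable most significant. Gram–Schmidt orthogonalization under the law of $X$ gives polynomials $\chi_\beta$, each equal to $v^\beta$ plus earlier monomials, such that
$$\det\Psi=\prod_{|\beta|\le L}\mathbb E[\chi_\beta(X)^2].$$
For a fixed $\beta$, this ordering gives polynomials $\chi^{(r)}=\chi_\beta,\ \chi^{(r-1)},\dots,\chi^{(0)}=1$. Here $\chi^{(i)}$ depends only on $v_1,\dots,v_i$. As a polynomial in $v_i$, it has degree $\beta_i$ and leading coefficient $\chi^{(i-1)}$. Thus, almost surely,
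$$\log|\chi^{(i)}(X)|=\log|\chi^{(i-1)}(X)|+\sum_{j=1}^{\beta_i}\log|X_i-\rho_j|,$$
where the complex roots $\rho_j$ depend only on $X_1,\dots,X_{i-1}$.

Let $\Delta_i$ be the expected relative entropy of the law of $X_i$ given $X_1,\dots,X_{i-1}$, with respect to the uniform law on $[-1,1]$. The chain rule gives
$$\sum_{i=1}^r\Delta_i=\log\frac{2^r}{\mathrm{vol}\,E}\le r\log\frac1\gamma .$$

For every complex $\rho$, we have $\frac12\int_{-1}^1|x-\rho|^{-1/2}dx\le2$. Apply the entropy inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^f$ conditionally, with $f(x)=-\frac12\log|x-\rho_j|$. This yields
$$\mathbb E\log|X_i-\rho_j|\ge-2(\Delta_i+\log2).$$
By Jensen's inequality,
$$\log\mathbb E[\chi_\beta(X)^2]\ge2\,\mathbb E\log|\chi_\beta(X)|\ge-4\sum_{i=1}^r\beta_i(\Delta_i+\log2).$$
By symmetry, $\sum_{|\beta|\le L}\beta_i\le N_rL/r$ for every $i$. Summing over $\beta$ gives
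$$\log\det\Psi\ge-4N_rL\log(2/\gamma).$$
Together with (7), this proves the lemma. ∎

#### 2) Proof of Theorem 3

*Step 1: the lifted stream.* Let $\bar W$ be the restriction of $\mathrm{diag}(1,\bar\Theta/R)^{\otimes L}$ to symmetric tensors. Then $\|\bar W\|\le1$ and
$$\bar W\phi(z/M)=\phi\big(\bar\Theta z/(RM)\big).$$
On the unit ball, $\|\phi\|\le1$. Replacing one tensor factor at a time shows that $\phi$ is $L$-Lipschitz there.

Suppose that $t\notin\mathcal K$ and $\|z_t\|\le M$. Then $\|x_{t+1}\|\le RM/2+\sigma\le RM$, and so
$$\|\zeta_t-\bar W\xi_t\|\le\sigma':=\frac{L\sigma}{RM}\le\varepsilon\sqrt{\frac p{\kappa+1}}\le\frac\tau2.\tag{8}$$
If $\|z_t\|>M$, both vectors are zero. Thus (1) holds with $N=N_n$ and $N'=N_{n_z}$.

We have $\lambda=\alpha(k+1)>\alpha N_r/2\ge2$. The ratio $(\lambda-1-\log\lambda)/\lambda$ is increasing for $\lambda>1$ and exceeds $1/7$ at $\lambda=2$. Hence $g\ge\alpha N_r/14\ge2/7$. Since $N_j\le(j+1)^L$, both logarithms in (4) are $O(L\Lambda)$. This gives the bound on $\kappa$.

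We now work on the event of Theorem 1 and on $\{\max_{t<T}\|z_t\|\le M\}$.

*Step 2: clean times are accepted.* If $t\notin\mathcal K$, then $\|x_{t+1}\|\le RM$. Theorem 1 and (8) give
$$\mathrm{dist}(\zeta_t,\mathcal S_t)\le\varepsilon\sqrt{3/\delta}+\tau/2=\tau .$$
Thus $t$ is accepted unless it is an update time.

*Step 3: attacks are rejected.* Define a linear map $\Pi_t$ by applying $\mathrm{diag}(1,Q_t^\top)^{\otimes L}$ and then keeping one tensor entry for each monomial. It satisfies
$$\|\Pi_t\|\le1,\qquad\Pi_t\phi(y)=2^{-L/2}\psi(Q_t^\top y).$$
If $t$ is not an update time, then $\mathcal L_t=\Pi_t(\mathrm{span}\,\mathcal S_t)$ has dimension at most $k\le N_r/2$. Define the $\mathcal F_t$-measurable set
$$E_t=\{v\in[-1,1]^r:\mathrm{dist}(\psi(v),\mathcal L_t)\le2^{L/2}\tau\}.$$
With $\gamma=\ell/(2RM)$, we have
$$2^{L/2}\tau=2^{-7L/2}(\gamma/2)^{4L}<\tfrac12(\gamma/2)^{4L}.$$
Lemma 4 therefore gives $\mathrm{vol}\,E_t<(2\gamma)^r$.

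If $t$ is accepted, then $Q_t^\top x_{t+1}/(RM)\in E_t$. Equivalently,
$$Q_t^\top\bar d_t\in RM\,E_t-Q_t^\top\bar\Theta z_t .$$
The set on the right is $\mathcal F_t$-measurable and has volume less than $\ell^r$. By Assumption 2, the probability that $t$ is an accepted attack time is at most $\nu$. A union bound over $t<T$ completes the proof. ∎

#### 3) Proof of Theorem 4

Work on the event of Theorem 3. Every accepted time satisfies $x_{t+1}=\bar\Theta z_t$, so it suffices to show that the accepted regressors span $\mathbb R^{n_z}$.

The decision to update at time $t$ is $\mathcal F_t$-measurable. By Lemma 1, except with probability $\delta$, the number of update times $t<T$ with $b_t=1$ is at most
$$2\alpha\kappa+\log(1/\delta).$$

Divide the horizon into $n_b=\lfloor T/(h+1)\rfloor$ blocks. For the $i$th block $\{t,\dots,t+h\}$, let $\mathcal V_i$ be the span of the regressors accepted before time $t$. If that span is the whole space, use $\mathcal V_i=\{0\}$ instead. Let $I_i$ indicate that $b_{t+h}=1$ and $z_{t+h}\notin\mathcal V_i$. By Assumptions 1 and 3, its conditional mean is at least $q\alpha$. Hence, except with probability $\delta$,
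$$\sum_iI_i\ge q\alpha n_b/2-\log(1/\delta).$$

Suppose that the final span is a proper subspace. Whenever $I_i=1$, the time $t+h$ is either an update time with $b_{t+h}=1$ or an accepted time. In the second case, the span grows during that block. Consequently,
$$q\alpha n_b/2\le2\alpha\kappa+n_z+2\log(1/\delta)=O\Big(\frac{LN_nN_{n_z}\Lambda}{N_r}\Big).$$
This contradicts the assumption on $T$ when $C$ is large enough. ∎

#### 4) Proof of Corollary 2

Assumption 2 holds with $Q_t=I$ and $\nu=\delta/T$, since $(\ell/s)^n\le\delta/T$. Given $\mathcal F_t$ and $b_t=0$, the vector $z_{t+1}$ has a density. It therefore avoids any given proper subspace almost surely, so Assumption 3 holds with $h=1$ and $q=p$. By Theorem 4, it suffices that
$$T\ge C\frac{LN_{n_z}\Lambda}{p\alpha}.$$

If $n+1\ge4/\alpha$, then $L=1$ and $N_{n_z}\le2n+1$. This proves the first case.

In general, the minimality of $L$ gives $L\le\binom{n+L-1}{L-1}<4/\alpha$. Hence
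$$LN_n=(n+L)\binom{n+L-1}{L-1}\le\frac4\alpha\Big(n+\frac4\alpha\Big),\qquad N_n\le\frac{4(n+1)}\alpha .$$
The first inequality proves the second case.

A monomial in $2n$ variables is a product of two monomials in $n$ variables, so $N_{n_z}\le N_{2n}\le N_n^2$. Thus $LN_{n_z}=O(n^2/\alpha^3)$, which proves the third case. Finally, $D\le N_n^3\le(4(n+1)/\alpha)^3$, which bounds the cost of a time step. ∎

#### 5) Proof of Proposition 1

Let $\bar A=e_1a^\top$, where $a$ is uniform in the ball of radius $1/2$ in $e_1^\perp$. Let $x_t'$ be the projection of $x_t$ onto $e_1^\perp$. For $t\ge1$, it equals the projection of $\bar d_{t-1}$. Hence the vectors $x'_t$ and the attack times are jointly independent of $a$, and $x'_t=0$ unless $t-1\in\mathcal K$.

Condition on the attack times and on all $x_t'$. The remaining observations are $a^\top x'_t+e_1^\top\bar d_t$. At attack times, they contain independent Gaussian noise. Nontrivial exact linear measurements of $a$ occur only at times with $t-1\in\mathcal K$ and $t\notin\mathcal K$. Let $Y$ be the number of such times, so that $\mathbb E[Y]\le p(1-p)T$.

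If $Y<n-1$, the posterior law of $a$ has a density on an affine subspace of positive dimension. It has no atoms, so any estimate equals $\bar A$ with conditional probability zero. The probability of exact recovery, averaged over $a$, is therefore at most
$$\mathbb P(Y\ge n-1)\le\frac{p(1-p)T}{n-1}.$$
Some value of $a$ satisfies the same bound. ∎
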